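# Optimal decoders for $H^\infty$ control under shared communication with message losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint design of a linear controller and a linear actuator-side decoder when scalar control messages are scheduled periodically, lost at random, and acknowledged. Under the usual regularity assumptions of $H^\infty$ control, we give a necessary and sufficient condition for achieving a prescribed closed-loop norm. A decoder of the order of the plant always suffices. For single-input plants with full information and one message per period, and under two nondegeneracy conditions, the critical loss probability for each norm level is given by an infinite-dimensional convex program. For single-input plants with single-rate transmission and lossy output feedback, it is the supremum of a ratio of determinants over linear matrix inequalities. When the number of inputs is unrestricted, the design is NP-hard.

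## 1 Introduction

We consider a plant that is controlled over a shared network. Transmissions follow a periodic pattern, messages are lost according to Bernoulli processes, and the controller learns the fate of each control message one step later. For this setup, Ishii [1] studied the loss probabilities at which stabilization is possible. For a single-input plant with poles $\lambda_j$ that is sent one message every $N$ steps, his bound is
$$\alpha_2<\prod_{|\lambda_j|>1}|\lambda_j|^{-2N}.\tag{1}$$
This extends the single-rate bound of Elia [2]. Ishii also placed a *decoder* at the actuator to fill in missing inputs, and showed that it cannot relax (1). He left open how far a decoder can improve the $H^\infty$ performance, and how to design it together with the controller.

This paper addresses these questions. The synthesis methods of [3, 4] apply once a decoder is fixed, but the joint problem is bilinear and has no a priori bound on the order. We allow linear controllers and decoders of any order, with periodic matrices that may switch with the current losses. For regular plants, the results are as follows.

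1. For any patterns, with losses in both channels, a norm level is achievable exactly when certain linear matrix inequalities (LMIs) with a rank-one constraint are feasible. The decoder can be taken to have the order of the plant, and its internal dynamics do not depend on the channels (Theorem 1).
2. For a single input, full information, and one message per period, the joint problem is convex after a change of variables. Under two nondegeneracy conditions, this yields the exact counterpart of (1) for each norm level (Theorem 2).
3. For a single input and single-rate transmission, the rank constraint can be removed even under lossy output feedback (Theorem 3).
4. With an unrestricted number of inputs, the problem is NP-hard (Theorem 4).

An example shows that a designed decoder can outperform both zero control and the zero-order hold by an arbitrarily large factor.

Most earlier work on decoders concerns stability [5] or quadratic costs. Zero and hold strategies are compared in [6], and a more general compensation scheme is studied in [7]. The optimal LQG scheme in [8] transmits a full state estimate in each packet. For Gaussian and rate-limited channels with quadratic costs, convex joint designs are known [9, 10]. Under $H^\infty$ criteria, a subband coding scheme is proposed in [11], noncausal samplers and holds are optimized jointly in [12], and data rates for uncertain initial states are studied in [13]. We are not aware of an earlier exact solution of the causal joint problem with losses.

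Several ideas are borrowed. The replacement of losses by a norm bound follows [1, 2]. The product of two filters is used as a design variable in [9]. Our multiplier is modeled on the treatment of rank-one uncertainty by Rantzer and Megretski [14].

Section 2 recalls a bounded real lemma, and Section 3 formulates the problem. The main results are in Section 4. Section 5 gives the example, and Section 6 concludes. Two lemmas are proved in the Appendix.

## 2 Periodic systems with random modes

We write $|x|_P^2=x^TPx$, and $P\oplus Q$ for a block diagonal matrix.

Consider a linear system with state $\chi_k$, input $w_k$, and output $z_k$. Its matrices are $N$-periodic and depend on a mode $\theta_k$. The modes are independent and finitely valued, with $N$-periodic distributions. The input $w_k$ may depend on the modes before time $k$, and $\|w\|^2=E\sum_k|w_k|^2$. The system is *stochastically stable* if $\|\chi\|<\infty$ for $w=0$ and every initial state. Its *norm* is $\sup\|z\|/\|w\|$ for $\chi_0=0$.

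**Lemma 1** (cf. [3, 4]). *The system is stochastically stable with norm less than $\gamma$ if and only if there are $N$-periodic positive definite quadratic forms $U_k$ such that, for every fixed $(\chi_k,w_k)\ne0$,*
$$E\big[U_{k+1}(\chi_{k+1})+|z_k|^2\big]<U_k(\chi_k)+\gamma^2|w_k|^2.\tag{2}$$

*Proof.* Sufficiency follows by summation. For necessity, take a small $\delta>0$ and let
$$U_k(\chi_k)=\sup_w E\sum_{j\ge k}\big(|z_j|^2+\delta|\chi_j|^2-(\gamma^2-\delta)|w_j|^2\big).$$
The functional is quadratic and uniformly concave in $w$. Hence $U_k$ is a finite periodic quadratic form, bounded below by $\delta|\chi_k|^2$. Fixing $w_k$ and maximizing over the later inputs gives (2). ∎

## 3 Remote control system with a decoder

The plant is
$$\begin{aligned}x_{k+1}&=Ax_k+B_1w_k+B_2u_k,\\ z_k&=C_1x_k+D_{11}w_k+D_{12}u_k,\\ y_k&=C_2x_k+D_{21}w_k,\end{aligned}$$
with $x_k\in\mathbb R^n$, $w_k\in\mathbb R^{m_1}$, and $u_k\in\mathbb R^{m_2}$.

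The controller receives $\hat y_k=\theta_{1,k}S_ky_k$, where the $N$-periodic matrix $S_k$ selects the scheduled sensors. It sends a scalar $v_k$, which arrives if $\theta_{2,k}=1$. All $\theta_{i,k}\in\{0,1\}$ are independent, and $\mathrm{Prob}\{\theta_{1,k}=0\}=\alpha_1$. The probability $\alpha_{2,k}=\mathrm{Prob}\{\theta_{2,k}=0\}$ equals $\alpha_2\in[0,1)$ in the slots that the $N$-periodic pattern assigns to the controller, and equals $1$ in the other slots. *Full information* means that $y_k=(x_k,w_k)$, $S_k=I$, and $\alpha_1=0$.

The controller and the decoder have arbitrary finite orders and $N$-periodic matrices:
$$\begin{aligned}\xi_{k+1}&=\hat A_{k,\theta_{1,k},\theta_{2,k}}\xi_k+\hat B_{k,\theta_{2,k}}\hat y_k,& v_k&=\hat C_{k,\theta_{1,k}}\xi_k+\hat D_k\hat y_k,\\ \eta_{k+1}&=A^D_{k,\theta_{2,k}}\eta_k+\theta_{2,k}B^D_kv_k,& u_k&=C^D_{k,\theta_{2,k}}\eta_k+\theta_{2,k}D^D_kv_k.\end{aligned}\tag{3}$$
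This class contains zero control, the zero-order hold, and the decoders of [1]. A level $\gamma$ is *achievable* if some pair (3) makes the closed loop stochastically stable with norm less than $\gamma$.

Throughout, we assume that the plant is *regular*: $(A,B_2)$ is stabilizable, and
$$\begin{bmatrix}A-\lambda I&B_2\\C_1&D_{12}\end{bmatrix}$$
has full column rank for $|\lambda|=1$. We consider levels $\gamma$ above the optimal level for full information and unconstrained communication. The stabilizing solution of the $H^\infty$ Riccati equation then gives the following standard completion of squares [15].

**Lemma 2.** *There exist $X\ge0$, matrices $F,F_w,F_r$, and invertible matrices $\Gamma,V$ such that $A_\gamma=A+B_1F_w+B_2F$ is stable, and the signals*
$$r=\Gamma(w-F_wx),\qquad s=V(u-Fx-F_rr)$$
*satisfy*
$$|x_{k+1}|_X^2-|x_k|_X^2+|z_k|^2-\gamma^2|w_k|^2=|s_k|^2-|r_k|^2.\tag{4}$$

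In these variables the plant reads
$$\begin{bmatrix}x_{k+1}\\s_k\end{bmatrix}=T\begin{bmatrix}x_k\\r_k\end{bmatrix}+\begin{bmatrix}B_2\\V\end{bmatrix}u_k,\qquad T=\begin{bmatrix}\bar A&\bar B\\\bar C&\bar D\end{bmatrix}:=\begin{bmatrix}A+B_1F_w&B_1\Gamma^{-1}\\-VF&-VF_r\end{bmatrix}.$$
Note that $A_\gamma=\bar A-B_2V^{-1}\bar C$. We define the matrix $Y_k$ by $S_ky_k=Y_k(x_k,r_k)$.

We will use decoders of the special form
$$\eta_{k+1}=A_\gamma\eta_k+\theta_{2,k}L_kv_k,\qquad u_k=F\eta_k+\theta_{2,k}M_kv_k.\tag{5}$$
For these, the error $e=x-\eta$ obeys
$$\begin{bmatrix}e_{k+1}\\s_k\end{bmatrix}=T\begin{bmatrix}e_k\\r_k\end{bmatrix}+\theta_{2,k}g_kv_k,\qquad g_k=\begin{bmatrix}B_2M_k-L_k\\VM_k\end{bmatrix}.\tag{6}$$
Every vector $g_k\in\mathbb R^{n+m_2}$ arises from some $L_k$ and $M_k$.

## 4 Limitations in loss probabilities for performance

### 4.1 General plants and patterns

We begin with the general setup.

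**Theorem 1.** *The level $\gamma$ is achievable if and only if there are $N$-periodic symmetric matrices $P_k,Z_k$ of order $n$ and $\Omega_k$ of order $n+m_2$ such that*
$$0<P_k<Z_k,\tag{7a}$$
$$T^T\Omega_kT<P_k\oplus I,\tag{7b}$$
$$T^T\big[\alpha_1(Z_{k+1}\oplus I)+(1-\alpha_1)\Omega_k\big]T<Z_k\oplus I,\tag{7c}$$
$$T^T(Z_{k+1}\oplus I)T<Z_k\oplus I\quad\text{on }\ker Y_k,\tag{7d}$$
*and*
$$\alpha_{2,k}(P_{k+1}\oplus I)\le\Omega_k\le P_{k+1}\oplus I,\qquad \operatorname{rank}\big(P_{k+1}\oplus I-\Omega_k\big)\le1.\tag{8}$$
*In that case, $\gamma$ is achieved by a decoder of the form (5) and a controller of order $2n$.*

*Proof.* *Necessity.* Let $U_k$ be given by Lemma 1 for the state $\chi=(x,\xi,\eta)$, and put $W_k=U_k-|x|_X^2$. By (4), for some $\delta>0$,
$$E\big[W_{k+1}+|s_k|^2\big]\le W_k+|r_k|^2-\delta\big(|\chi_k|^2+|r_k|^2\big).\tag{9}$$

We first show that $W_k$ is positive definite. Fix $\chi_k$, and apply the deterministic disturbance $w_j=F_wx_j^*$, where $x_j^*=A_\gamma^{j-k}x_k$. The pair $(x-x^*,u-Fx^*)$ is a plant trajectory with zero initial state and zero disturbance. It has the same signals $r$ and $s$ as the actual trajectory. Applying (4) to it shows that all partial sums of $|s_j|^2-|r_j|^2$ are nonnegative. Since $E|\chi_j|^2\to0$, summing (9) gives $W_k\ge\delta|\chi_k|^2$.

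Now define
$$|x|_{Z_k}^2=W_k(x,0,0),\qquad |x|_{P_k}^2=\min_\xi W_k(x,\xi,0),$$
so that $0<P_k\le Z_k$. For $\psi=(x',s')$, let
$$f(\psi,v)=\min_\xi W_{k+1}\big(x'+B_2D_k^Dv,\ \xi,\ B_k^Dv\big)+|s'+VD^D_kv|^2.$$
This is a nonnegative quadratic form with $f(\psi,0)=|\psi|^2_{P_{k+1}\oplus I}$. Put
$$|\psi|_{\Omega_k}^2=\alpha_{2,k}f(\psi,0)+(1-\alpha_{2,k})\min_vf(\psi,v).$$
Because $v$ is scalar, (8) holds.

Take $\eta_k=0$ and write $\omega=(x_k,r_k)$. For either value of $\theta_{1,k}$, the conditional mean of $W_{k+1}+|s_k|^2$ is at least $|T\omega|_{\Omega_k}^2$. Choosing in (9) the state $\xi_k$ that minimizes $W_k$ gives (7b).

If also $\xi_k=0$ and $\hat y_k=0$, then $v_k$, $u_k$, $\xi_{k+1}$, and $\eta_{k+1}$ all vanish. In that event $W_{k+1}+|s_k|^2=|T\omega|^2_{Z_{k+1}\oplus I}$. This gives (7c) and (7d). A small increase of $Z_k$ gives (7a).

*Sufficiency.* Write $\Pi=P_{k+1}\oplus I$. Decreasing $\Omega_k$ preserves (7). By (8), we may thus assume
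$$\Omega_k=\Pi-(1-\alpha_{2,k})\Pi g_kg_k^T\Pi,\qquad g_k^T\Pi g_k=1.\tag{10}$$
Use the decoder (5) with this $g_k$. The controller keeps a copy of $\eta$ by means of the acknowledgements. It therefore knows $\theta_{1,k}Y_k\omega$, where now $\omega=(e_k,r_k)$. It has a further state $\xi\in\mathbb R^n$, and from an estimate $\hat\omega$ chosen below it computes
$$v_k=-g_k^T\Pi T\hat\omega,\qquad \xi_{k+1}=[I\ \ 0]\,(T\hat\omega+\theta_{2,k}g_kv_k).$$
Let $W_k=|e|_{P_k}^2+|e-\xi|^2_{Z_k-P_k}$. Completing the square in $v_k$ shows that the mean of $W_{k+1}+|s_k|^2$ over $\theta_{2,k}$ is
$$|T\omega|^2_{\Omega_k}+Q(\omega-\hat\omega),\qquad Q(\omega):=|T\omega|^2_{Z_{k+1}\oplus I-\Omega_k}.$$

Introduce the forms
$$J(\omega,\xi)=W_k+|r_k|^2-|T\omega|^2_{\Omega_k},\qquad J_1(\omega)=J(\omega,0)-\alpha_1Q(\omega).$$
Both are positive definite by (7a)–(7c). By (7d), $J_1>(1-\alpha_1)Q$ on $\ker Y_k\setminus\{0\}$.

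Let $(\omega_1,0)$ be the $J$-orthogonal projection of $(\omega,\xi)$ onto $\{\xi=0\}$. Let $\omega_2$ be the $J_1$-orthogonal projection of $\omega_1$ onto $\ker Y_k$. Then $\omega-\omega_1$ is a linear function of $\xi$, and $\omega-\omega_2$ is a linear function of $(\xi,Y_k\omega)$. Use the former as $\hat\omega$ when $\theta_{1,k}=0$, and the latter when $\theta_{1,k}=1$. We have
$$\alpha_1Q(\omega_1)+(1-\alpha_1)Q(\omega_2)\le\alpha_1Q(\omega_1)+J_1(\omega_2)\le J(\omega_1,0)\le J(\omega,\xi).$$
Equality throughout forces $\omega_2=0$, $\omega_1=\omega_2$, and $(\omega,\xi)=(\omega_1,0)$. Hence
$$E\big[W_{k+1}+|s_k|^2\big]<W_k+|r_k|^2\qquad\text{for }(e_k,\xi_k,r_k)\ne0.$$

Add to $W_k$ the form $|x|_X^2$ and a small multiple of a Lyapunov function of $A_\gamma$ in $\eta$. By (4), the result satisfies (2). Finally, any mismatch between $\eta$ and its copy evolves autonomously under $A_\gamma$. It is covered by adding a large multiple of the same Lyapunov function in the mismatch. ∎

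Between arrivals, the decoder (5) simulates the ideal closed loop under its *worst-case* disturbance. The channels affect only the vectors $L_k$ and $M_k$ through which a message enters.

For a single input, a small perturbation makes $M_k\neq0$. Transmitting $F\eta_k+M_kv_k$ then puts (5) in the decoder class of [1].

Under full information, (7c) and (7d) impose nothing further, and only $P_k>0$, (7b), and (8) remain.

### 4.2 Single-input plants with periodic transmission

In this subsection, we assume $m_2=1$, full information, and the pattern $[1\ 0\cdots0]$. Thus one message is sent at each multiple of $N$. We also make two nondegeneracy assumptions: $(A,B_1)$ is stabilizable, and $\bar A$ has no eigenvalue on the unit circle.

We write transfer functions in the delay variable $\zeta$. Let $\mathcal A$ be the algebra of functions with real Taylor coefficients that are analytic in the open unit disc and continuous on its closure. For any function $f$, its *aliases* are
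$$f_i(\zeta)=f(e^{2\pi\mathrm j\,i/N}\zeta),\qquad i=0,\dots,N-1.$$

Let $\lambda_j$ now denote the unstable eigenvalues of $\bar A$, counted with multiplicity, and put
$$H=\bar D+\zeta\bar C(I-\zeta\bar A)^{-1}\bar B,\qquad b=\prod_j\frac{1-\lambda_j\zeta}{\bar\lambda_j-\zeta},\qquad \check b=\prod_{i=1}^{N-1}b_i.$$
This realization of the row $H$ is stabilizable and detectable and has one output. Hence the poles of $H$ in the disc are exactly the zeros of $b$, with the same orders.

Let $\mathcal L$ be the real linear space of pairs $(\mu,\Psi)$ such that

- $\mu\in\mathcal A$ is a function of $\zeta^N$;
- $\Psi$ is a row for which $\mu H-\Psi$ and $b\Psi/\check b$ have entries in $\mathcal A$.

We next define a function $\phi=\phi(\mu,\Psi)$ on the unit circle. At a given point, relabel the aliases so that $|H_0|$ is the largest, and set
$$\varepsilon_i=1-|H_i|^2,\qquad a_i=\Psi_iH_i^*,\qquad \beta_i^2=|a_i|^2+\varepsilon_i|\Psi_i|^2,$$
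with $\beta_i\ge0$ whenever the right side is nonnegative. If $\varepsilon_i>0$ for all $i\ge1$, let
$$c=\mu+\sum_{i\ge1}\frac{a_i}{\varepsilon_i},\qquad R=\sum_{i\ge1}\frac{\beta_i}{\varepsilon_i},$$
and
$$\phi=-R+\begin{cases}\operatorname{Re}c+\dfrac{\operatorname{Re}a_0-\beta_0}{\varepsilon_0}&\text{if }\varepsilon_0>0,\\[2ex] \operatorname{Re}c-\dfrac{|\Psi_0|^2}{2a_0}&\text{if }\varepsilon_0=0,\ a_0\in(0,\infty),\\[2ex] \dfrac{\sqrt{(\operatorname{Re}a_0)^2+\varepsilon_0|\Psi_0|^2}-|a_0+\varepsilon_0c|}{|\varepsilon_0|}&\text{if }\varepsilon_0<0,\ \operatorname{Re}a_0>\sqrt{|\varepsilon_0|}\,|\Psi_0|.\end{cases}$$
In all other cases, $\phi=-\infty$.

The $\varepsilon_i$ depend only on the plant and $\gamma$, while $a_i$ and $c$ are linear in $(\mu,\Psi)$. For $\varepsilon_i>0$, $\beta_i$ is a norm of $\Psi_i$. Also, $|y|^2/x$ is convex for $x>0$, and $\sqrt{x^2-|y|^2}$ is concave for $x>|y|$. Therefore **$\phi$ is concave in $(\mu,\Psi)$** at every point of the circle.

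We can now state the counterpart of (1).

**Theorem 2.** *Under the assumptions of this subsection, $\gamma$ is achievable if and only if*
$$\alpha_2<\frac{e^{2\mathcal J(\gamma)}}{\prod_j|\lambda_j|^{2N}},\qquad \mathcal J(\gamma)=\sup\ \frac1{2\pi}\int_{|\zeta|=1}\log\phi(\mu,\Psi)\,|d\zeta|.\tag{11}$$
*The supremum of this concave functional is taken over the convex set of pairs $(\mu,\Psi)\in\mathcal L$ with $\mu(0)=1$ and $\phi>0$ on the circle. It is $-\infty$ if the set is empty.*

The proof uses two lemmas, which are proved in the Appendix. The first removes the randomness. Let $p$ and $\nu$ be scalar signals supported on the multiples of $N$, and consider the causal periodic system
$$p=\sigma\nu-\frac1N\sum_iG_ir_i,\qquad s=Hr+\frac db\,p.\tag{12}$$
The sum represents $r$ filtered by the row $G$ and then sampled.

**Lemma 3.** *Let $0<\alpha_2<1$. Then $\gamma$ is achievable if and only if there are rational $d,G,\sigma$ with entries in $\mathcal A$ such that:*

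- *$d$ has no zero on the circle;*
- *$\sigma$ is a function of $\zeta^N$ with $\sigma(0)=\sqrt{\alpha_2}$;*
- *the map $(r,\nu)\mapsto(s,p)$ in (12) is stable with norm less than one.*

The second lemma concerns a single point of the circle. For $p\in\mathbb C$ and $\rho_i\in\mathbb C^{m_1}$, put $q_i=|H_i\rho_i+p|^2-|\rho_i|^2$. We say that $(\mu,\Psi)$ has *margin* $\tau>0$ at this point if there are $t_i>0$ with
$$\sum_it_iq_i+|p|^2<\frac1{\tau^2}\Big|\mu p+\sum_i\Psi_i\rho_i\Big|^2\qquad\text{for all }(p,\rho)\ne0.\tag{13}$$
With $\varepsilon_i^+=\max(\varepsilon_i,0)$, define
$$\ell(\mu,\Psi)=\mu\prod_i\varepsilon_i^++\sum_ia_i\prod_{l\ne i}\varepsilon_l^+.$$

**Lemma 4.**

*(i) If $\phi>\tau>0$, then $(\mu,\Psi)$ has margin $\tau$, and $\operatorname{Re}\ell>0$.*

*(ii) If $(\mu,\Psi)$ has margin $\tau$, then the segment from $\mu$ to $\ell$ does not contain $0$. If moreover $\ell$ is real and positive, then $\phi>\tau$.*

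*Proof of Theorem 2.* Conditions (7) and (8) persist when $\alpha_2$ is decreased. They also persist when it is slightly increased, after moving $\Omega_k$ slightly toward $P_{k+1}\oplus I$. So we may assume $\alpha_2>0$. We write $\langle f\rangle$ for the mean of $f$ over the circle.

Given $d,G,\sigma$, put $\Phi=dG/(Nb)$. Then (12) gives
$$s=(H-\Phi)r-\sum_{i\ne0}\frac{dG_i}{Nb}\,r_i+\frac{d\sigma}b\,\nu.\tag{14}$$
The map is stable exactly when the coefficients in (14) have no poles in the disc. By Parseval's identity, its norm is then less than one exactly when
$$\frac1N\sum_i\big(|s_i|^2-|r_i|^2\big)+|p|^2<|\nu|^2\tag{15}$$
at every point of the circle, for all nonzero values of $(r_0,\dots,r_{N-1},\nu)$. Substitute $r_i=(d_i/b_i)\rho_i$, and recall that $|b_i|=1$ on the circle. Where $\sigma\neq0$, (15) becomes (13) for the pair $(1,\Phi)$, with
$$t_i=|d_i|^2/N,\qquad \tau=|\sigma|.$$

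*Necessity.* Take $d,G,\sigma$ from Lemma 3. Since $H-\Phi$ is analytic in the disc, neither $d$ nor $G$ vanishes at a zero of $b$. By (14), $G/b_i$ for $i\ne0$ and $\sigma/b_i$ for all $i$ are then analytic. In particular, $b$ shares no zero with any other $b_i$, and by rotation no two of the $b_i$ share a zero. Thus $(1,\Phi)\in\mathcal L$ and $\sigma/(b\check b)\in\mathcal A$. Jensen's inequality gives
$$\langle\log|\sigma|\rangle\ge\log\Big(\sqrt{\alpha_2}\prod_j|\lambda_j|^N\Big).\tag{16}$$

Inequality (15) is uniformly strict, and its validity depends on $\sigma$ only through $|\sigma|$. So $(1,\Phi)$ has margin $|\sigma|+\delta$ everywhere, for some $\delta>0$.

By Lemma 4(ii), $\ell=\ell(1,\Phi)$ avoids $(-\infty,0]$. Its principal argument is therefore a Lipschitz function of $\zeta^N$, and it is odd under conjugation. The harmonic conjugate of a Lipschitz function is continuous. Hence there is a function $f\in\mathcal A$ of $\zeta^N$ with $f(0)=0$ and $\operatorname{Im}f=-\arg\ell$ on the circle.

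Take $\mu=e^f$ and $\Psi=\mu\Phi$. Then $(\mu,\Psi)\in\mathcal L$, $\mu(0)=1$, and $\ell(\mu,\Psi)>0$. Lemma 4(ii) yields
$$\phi>|\mu|\,(|\sigma|+\delta).$$
Since $\langle\log|\mu|\rangle=0$, (16) implies (11).

*Sufficiency.* Take a feasible pair for which $\langle\log\phi\rangle$ exceeds the right side of (16). By Lemma 4, $\mu$ is homotopic on the circle to $\ell$ through nonvanishing functions, and $\operatorname{Re}\ell>0$. So $\mu$ has winding number zero. It follows that $1/\mu\in\mathcal A$ and $\langle\log|\mu|\rangle=0$. With $\Phi=\Psi/\mu$, we have $(1,\Phi)\in\mathcal L$.

The supremum of the margins of $(1,\Phi)$ is at least $\phi/|\mu|$. It is lower semicontinuous on the circle, because (13) is an open condition. By monotone convergence, there is a continuous margin $\tau(\zeta)>0$ for which $\langle\log\tau\rangle$ exceeds the right side of (16). Taking the maximum over aliases and conjugates, we may assume that $\tau$ is invariant under both.

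At each point, the vectors $(t_i)$ satisfying (13) form an open convex set. A partition of unity gives a continuous choice. After averaging over aliasing and conjugation, the $t_i$ are the aliases of one positive continuous function $t$ with $t(\bar\zeta)=t(\zeta)$.

By compactness, (13) survives the following uniform approximations.

- Approximate $t$ by $|d|^2/N$ and $\tau$ by $|\hat\sigma|$, using the Fejér–Riesz theorem. Here $d$ and $\hat\sigma$ are real polynomials in $\zeta$ and $\zeta^N$, respectively, without zeros in the closed disc.
- Approximate $b\Phi/\check b$ by a polynomial row, keeping the finitely many interpolation conditions that make $H-\Phi$ analytic.

We then have $|\hat\sigma(0)|>\sqrt{\alpha_2}\prod_j|\lambda_j|^N$. Thus $\sigma=\kappa\,b\check b\,\hat\sigma$ satisfies $\sigma(0)=\sqrt{\alpha_2}$ for some real $\kappa$ with $|\kappa|<1$. Put $G=Nb\Phi/d$. Since $\check b$ divides $G$, all coefficients in (14) are analytic. Since $0<|\sigma|<|\hat\sigma|$ on the circle, (15) holds. Lemma 3 completes the proof. ∎

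The denominator in (11) is that of (1), with $\bar A$ in place of $A$. The numerator is at most one, because $\phi\le|\mu|$ by (13) and $\langle\log|\mu|\rangle=0$.

The theorem also shows a limitation caused by sharing alone. If $|H|\ge1$ at two frequencies that are aliases of each other, then $\gamma$ cannot be achieved even without losses.

The program can be truncated. Unless $|H|\equiv1$ on the circle, the supremum is unchanged when $\mu$ and $b\Psi/\check b$ are restricted to polynomials. To see this, modify the necessity proof as follows.

1. Make $b\Phi/\check b$ a polynomial, as above.
2. The real-analytic function $\varpi=\prod_i\varepsilon_i$ has finitely many zeros, and near them $\arg\ell=\arg a_0+O(|\varpi|)$. So $\arg\ell$ is within $\delta'|\varpi|^{1/2}$ of a smooth function with the same symmetries, for any $\delta'>0$.
3. The resulting smooth $\mu$ is within $\delta'|\varpi|$ of a polynomial in $\zeta^N$ with constant term one, by smooth approximation with Hermite interpolation at those zeros.
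4. A small phase error $\vartheta$ lowers $\phi$ by $O(\vartheta^2/|\varepsilon_0|)$, and here $\vartheta=0$ where $\varepsilon_0=0$. The total change in $\phi$ therefore tends to zero uniformly with $\delta'$.

### 4.3 Lossy output feedback under single-rate transmission

We return to an arbitrary measurement and an arbitrary $\alpha_1$, and let $N=1$ with a control message in every slot. The nondegeneracy assumptions of Section 4.2 are not needed. Let $\mathcal C$ be the set of triples $(P,Z,\Omega)$ that satisfy the LMIs (7) and $0<\Omega\le P\oplus I$.

**Theorem 3.** *Let $m_2=1$ and $N=1$. Then $\gamma$ is achievable if and only if*
$$\alpha_2<\sup_{\mathcal C}\frac{\det\Omega}{\det P},\tag{17}$$
*where the supremum over an empty set is $0$. Any two points of $\mathcal C$ are joined by a path in $\mathcal C$ along which $\log(\det\Omega/\det P)$ is affine.*

*Proof.* Condition (8) gives $\det\Omega\ge\alpha_2\det P$. Moving $\Omega$ slightly toward $P\oplus1$ proves necessity.

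Conversely, take a point of $\mathcal C$ whose ratio exceeds $\alpha_2$. Let $T_1$ be the first block column of $T$. Consider the matrices $\Sigma\ge0$ for which
$$\Delta(\Sigma):=\Omega^{-1}+T_1\Sigma T_1^T-(P^{-1}+\Sigma)\oplus1\ \ge0.$$
This closed set contains $0$. Multiplying by $[I\ \ {-B_2V^{-1}}]$ and its transpose gives $\Sigma\le A_\gamma\Sigma A_\gamma^T+\text{const}$, so the set is bounded. Choose an element of largest trace.

If $\Delta(\Sigma)$ had rank at least two, its range would contain a nonzero vector $(a,0)$. Then $\Sigma+\delta aa^T$ would belong to the set for small $\delta>0$, a contradiction. Hence $\operatorname{rank}\Delta(\Sigma)\le1$.

Put
$$P'=(P^{-1}+\Sigma)^{-1},\qquad \Omega'=(\Omega^{-1}+T_1\Sigma T_1^T)^{-1}.$$
Since $P'\le P$ and $\Omega'\le\Omega$, conditions (7a), (7c), and (7d) persist. So does (7b), which is equivalent to $T(P^{-1}\oplus I)T^T<\Omega^{-1}$. Because $T_1^T\Omega T_1\le P$,
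$$\frac{\det\Omega}{\det\Omega'}=\det(I+\Sigma T_1^T\Omega T_1)\le\det(I+\Sigma P)=\frac{\det P}{\det P'}.$$
Thus $\det\Omega'/\det P'>\alpha_2$. Also, $P'\oplus1-\Omega'$ is positive semidefinite of rank at most one. These two facts give (8), and Theorem 1 applies.

For the last statement, interpolate $Z$ linearly, and interpolate $P$ and $\Omega$ by the geometric mean
$$P_0\#_tP_1=P_0^{1/2}\big(P_0^{-1/2}P_1P_0^{-1/2}\big)^tP_0^{1/2}.$$
This mean is monotone, respects direct sums, and satisfies $T^T(\Omega_0\#_t\Omega_1)T\le(T^T\Omega_0T)\#_t(T^T\Omega_1T)$ [16]. These properties preserve (7b) and $\Omega\le P\oplus1$. It is bounded by the arithmetic mean, which preserves (7a) and (7c). Condition (7d) is linear in $Z$. Finally, $\log\det(P_0\#_tP_1)$ is affine in $t$, and likewise for $\Omega$. ∎

By continuity, the same paths exist in the closure of $\mathcal C$ within $P,\Omega>0$. So every local maximum of the ratio there is global.

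### 4.4 Plants with several inputs

The restriction to one input in the last two subsections reflects a real obstacle.

**Theorem 4.** *Deciding whether $\gamma=1$ is achievable for a regular plant with rational data, with $m_2$ part of the input, is NP-hard. This holds even with full information, $N=1$, and $\alpha_2=0$.*

*Proof.* We reduce from PARTITION [17]: given $a\in\mathbb Z^n$ with $n\ge2$, decide whether $a^Tf=0$ for some $f\in\{\pm1\}^n$. Put
$$C=\begin{bmatrix}I\\a^T\end{bmatrix},\qquad L=\|C\|^2=1+|a|^2,\qquad \kappa=n+\frac1{4L},\qquad \epsilon=\frac{c_0}{n^{n+3}L^2},$$
where $c_0>0$ is a sufficiently small absolute rational constant. All $O(\cdot)$ constants below are absolute. Let
$$\Lambda=\epsilon\operatorname{diag}(1,\dots,n),\qquad \pi(\zeta)=\det(\zeta I-\Lambda),\qquad B=\pi'(\Lambda)/\kappa.$$
Consider the plant
$$z_k=C\Lambda^{-1}(x_k+Bw_k)+u_k,\qquad x_{k+1}=[I\ \ 0]\,z_k.$$
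Its description has polynomial size. It is regular, and Lemma 2 holds with $X=0$, $r=w$, $s=z$, and $A_\gamma=0$. Thus
$$T=\begin{bmatrix}I\\C\end{bmatrix}\Lambda^{-1}[I\ \ B].$$

*Suppose that a partition $f$ exists.* Choose $g$ in (6) so that
$$e_{k+1}=\Lambda^{-1}(e_k+Bw_k-fv_k),\qquad z_k=Ce_{k+1}.$$
Let $v_k$ be the first coordinate of $e_k+Bw_k$ in the basis $f,\Lambda f,\dots,\Lambda^{n-1}f$. The loop shifts these coordinates, so it is stable. By Lagrange interpolation, $v=Gw$ with $G=\kappa^{-1}\pi(\zeta)f^T(\zeta I-\Lambda)^{-1}$. Therefore
$$z=C(\zeta I-\Lambda)^{-1}(fG-B)\,w.$$
On the circle, this transfer function differs from $\kappa^{-1}\zeta^{n-2}Cff^T$ by $O(n^2\sqrt L\,\epsilon)$. The latter has norm $n/\kappa\le1-1/(8nL)$. So $\gamma=1$ is achievable.

*Suppose that $\gamma=1$ is achievable.* By (8), the form $x\mapsto|(x,Cx)|^2_\Omega$ is nonnegative and lies below $P+C^TC$ by a form of rank at most one. Hence, for some $f\ne0$, it is at least
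$$\min_v|x-\Lambda^{-1}fv|^2_{P+C^TC}.$$
Apply (7b) repeatedly, starting from the zero state with an impulse $w$ of unit length. This gives sequences with
$$x_0=Bw,\qquad x_k=\Lambda x_{k+1}+fv_k,\qquad \sum_{k\ge1}|Cx_k|^2\le1.$$
Every entry of $f$ is nonzero. Otherwise the corresponding entry of $Bw$ would vanish for all $w$, since $|x_k|\le1$ for $k\geq1$ and $\Lambda^k\to0$.

Normalize $|Cf|=1$, and let $\varphi$ be the row with entries $1/f_i$. By Lagrange interpolation, $\varphi B^{-1}\Lambda^jf$ equals $0$ for $j<n-1$ and $\kappa$ for $j=n-1$. Hence
$$\varphi w=\kappa v_{n-1}+\varphi B^{-1}\Lambda^nx_n.$$
Here
$$|v_{n-1}|=|Cx_{n-1}-C\Lambda x_n|\le1+n\sqrt L\,\epsilon,\qquad \|B^{-1}\Lambda^n\|\le\kappa n^n\epsilon.$$
Taking $w=\varphi^T/|\varphi|$, we obtain
$$|Cf|\,|\varphi|\le\frac{\kappa(1+n\sqrt L\,\epsilon)}{1-\kappa n^n\epsilon}<n+\frac1{3L}.\tag{18}$$

The left side is invariant under scaling of $f$. Rescale so that $|f|^2=n$, and let $f^\circ=\operatorname{sign}f$. Then
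$$|\varphi|^2=n+\sum_i(f_i-1/f_i)^2\ge n+|f-f^\circ|^2.$$
Using $|Cf|^2=n+(a^Tf)^2$ and the Cauchy–Schwarz inequality, we get
$$|Cf|^2|\varphi|^2\ge n^2+n\big((a^Tf)^2+|f-f^\circ|^2\big)\ge n^2+\frac nL(a^Tf^\circ)^2.$$
By (18), the integer $a^Tf^\circ$ must be zero. So a partition exists. ∎

## 5 Example

We illustrate how much a decoder can gain. Let $0<\delta<1$ and $a=-(1+\delta)$, and consider the unstable plant
$$x_{k+1}=ax_k+w_k-2\delta u_k,\qquad z_k=x_k+u_k,\qquad y_k=ax_k+w_k.$$
Take $N=1$, a perfect sensor channel, and $\alpha_2=1/4$. Lemma 2 holds with $X=0$, $r=\gamma w$, $s=z$, and $A_\gamma=-(1-\delta)$.

Given (7b), the conditions involving $Z$ hold for large $Z$. Conditions (7b) and (8) can be met exactly when, for some $P>0$, the singular values of
$$\begin{bmatrix}a&\sqrt P/\gamma\\1/\sqrt P&0\end{bmatrix}$$
satisfy $\sigma_1<2$ and $\sigma_2<1$. Their product is $1/\gamma$, so $\sigma_1$ is least at $P=\gamma$, where the sum of their squares is least. There $\sigma_1^2-|a|\sigma_1=1/\gamma$ and $\sigma_2=\sigma_1-|a|$. The infimum of the achievable levels is therefore
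$$\gamma^*=\frac1{2(1-\delta)}.$$

Now consider the two usual strategies, with any controller. Write $\nabla x_k=x_k-x_{k-1}$.

- With zero control, a loss gives $z_k=x_k$. Hence $\|x\|\le2\|z\|$ and $\|\nabla x\|\le4\|z\|$.
- With the zero-order hold, a loss gives $z_k=\nabla x_k+z_{k-1}$. Hence $\|\nabla x\|\le3\|z\|$.

In both cases $\nabla x=G(w-2\delta z)$, where $G=\zeta(1-\zeta)/(1+(1-\delta)\zeta)$ has norm $2/\delta$. Thus $\|Gw\|\le8\|z\|$, and the closed-loop norm is at least $1/(4\delta)$.

For $\delta=0.01$, both strategies give a norm of at least $25$, whereas $\gamma^*<0.51$. The ratio is unbounded as $\delta\to0$.

## 6 Conclusion

A linear decoder does not relax the stabilization bound of [1], but it can improve the $H^\infty$ norm by any factor. We have characterized the achievable levels for regular plants and shown that a decoder of the plant order suffices. In two single-input settings, we have determined the critical loss probability for each level. With many inputs, the design is NP-hard.

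For single-input plants with uneven patterns, or with both silent slots and partial measurements, Theorem 1 is exact, but we have not removed its rank constraint. Decoders whose coefficients depend on the whole loss history lie outside the class (3).

## References

[1] H. Ishii, Stabilization under shared communication with message losses and its limitations, arXiv:0806.3609, 2008.

[2] N. Elia, Remote stabilization over fading channels, *Systems Control Lett.* 54, 2005.

[3] H. Ishii, $H^\infty$ control with limited communication and message losses, *Systems Control Lett.* 57, 2008.

[4] P. Seiler and R. Sengupta, An $H^\infty$ approach to networked control, *IEEE Trans. Automat. Control* 50, 2005.

[5] N. Elia and J. N. Eisenbeis, Limitations of linear control over packet drop networks, *IEEE Trans. Automat. Control* 56, 2011.

[6] L. Schenato, To zero or to hold control inputs with lossy links?, *IEEE Trans. Automat. Control* 54, 2009.

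[7] Y. Zacchia Lun, F. Smarra, and A. D'Innocenzo, Optimal control over Markovian wireless communication channels under generalized packet dropout compensation, *Automatica* 176, 2025.

[8] V. Gupta, B. Hassibi, and R. M. Murray, Optimal LQG control across packet-dropping links, *Systems Control Lett.* 56, 2007.

[9] E. Johannesson, A. Rantzer, B. Bernhardsson, and A. Ghulchak, Optimal linear joint source-channel coding with delay constraint, arXiv:1203.6318, 2012.

[10] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, LQG control with minimum directed information: Semidefinite programming approach, *IEEE Trans. Automat. Control* 63, 2018.

[11] H. Ishii and S. Hara, A subband coding approach to control under limited data rates and message losses, *Automatica* 44, 2008.

[12] G. Meinsma and L. Mirkin, Sampling from a system-theoretic viewpoint: Part II, Noncausal solutions, *IEEE Trans. Signal Process.* 58, 2010.

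[13] V. Malik, V. Kostina, and B. Hassibi, Rate-cost trade-offs in H-infinity control with initial state uncertainty, arXiv:2609.21270, 2026.

[14] A. Rantzer and A. Megretski, A convex parameterization of robustly stabilizing controllers, *IEEE Trans. Automat. Control* 39, 1994.

[15] A. A. Stoorvogel, *The $H^\infty$ Control Problem: A State Space Approach*, Prentice Hall, 1992.

[16] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[18] A. L. Fradkov and V. A. Yakubovich, The S-procedure and duality relations in nonconvex problems of quadratic programming, *Vestnik Leningrad Univ. Math.* 6, 1979.

## Appendix

### Proof of Lemma 3

Write $\alpha=\alpha_2$. Suppose first that $\gamma$ is achievable, and take $\Pi$ and $g$ as in (10) for the transmission slot. Let $t=\sqrt{1/\alpha-1}$, and consider
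$$(e_{k+1},s_k)=T\omega+tg\,p_k,\qquad \omega=(e_k,r_k).$$
In the transmission slots put $p_k=\sqrt\alpha\,\nu_k-\alpha t\,g^T\Pi T\omega$. In the other slots put $p_k=\nu_k=0$. Completing the square gives, in every slot,
$$|e_{k+1}|^2_{P_{k+1}}+s_k^2+p_k^2=|T\omega|^2_{\Omega_k}+\nu_k^2.$$
By (7b) and Lemma 1, this system is stable with norm less than one.

Its input-output map has the form (12) with $\sigma(0)=\sqrt\alpha$. Writing $tg=(g',g'')$, we have
$$d/b=g''+\zeta\bar C(I-\zeta\bar A)^{-1}g'.$$
As $(g',g'')$ varies, the numerator of this function ranges over all real polynomials of degree at most the order of the observable part. A small change of $(g',g'')$, with the feedback kept fixed, thus removes any zeros on the circle. It preserves stability and the strict norm bound.

Conversely, let $d,G,\sigma$ be given. The transfer function from $u$ to $s$ is
$$V\,\frac{\det(I-\zeta A_\gamma)}{\det(I-\zeta\bar A)}=\frac Ub,$$
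where $U$ and $1/U$ belong to $\mathcal A$. Use a stable realization of $u=(d/U)p$ as the decoder. Then $s=Hr+(d/b)p$.

With $p$ as in (12), the state $\chi=(x,\eta)$ is a stable function of $(r,\nu)$, because
$$x_{k+1}=A_\gamma x_k+(\bar B-B_2V^{-1}\bar D)r_k+B_2V^{-1}s_k.$$
Lifted over one period, the system with state $\chi$ is stabilizable from $(r,p)$, since $(\bar A,\bar B)$ is stabilizable and the decoder is stable. An unstable mode that is uncontrollable from $p$ would thus be excited by $r$, contrary to the stability just shown. So the lifted system is stabilizable from $p$, by some gain $K$.

Generate the nominal responses $(\chi^{\rm n},p^{\rm n})$ from $(r,\nu)$ by a stable periodic realization. In the transmission slots, set $p=p^{\rm n}+K(\chi-\chi^{\rm n})$. The resulting loop is internally stable and has the input-output map (12). Lemma 1 gives positive definite periodic forms $W_k$ with
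$$W_{k+1}+s_k^2+p_k^2<W_k+|r_k|^2+\nu_k^2\tag{19}$$
whenever the states and inputs are not all zero. In a transmission slot, $p_k=\sqrt\alpha\,\nu_k+p_k^0$, where $p_k^0$ depends only on the states and $r_k$.

On the lossy channel, the controller sends $v_k=p_k^0/(1-\alpha)$, so the decoder receives $p_k=\theta_{2,k}v_k$. After the acknowledgement, the controller updates its state with $\nu_k=(p_k-p_k^0)/\sqrt\alpha$. Then
$$Ep_k^2=E\nu_k^2=\frac{(p^0_k)^2}{1-\alpha}.$$
These terms cancel in the mean of (19). By (4), the form $W_k+|x|_X^2$ satisfies (2). The controller's copy of $\eta$ is handled as in Theorem 1. ∎

### Proof of Lemma 4

Consider the condition
$$\Big|\mu p+\sum_i\Psi_i\rho_i\Big|>\tau|p|\qquad\text{whenever }(p,\rho)\ne0\text{ and all }q_i\ge0.\tag{20}$$
It follows from (13). We first describe it explicitly.

Take $p=0$. If two of the $\varepsilon_i$ are nonpositive, suitable multiples of the corresponding vectors $H_i^*$ violate (20). If only $\varepsilon_0\le0$, then (20) says that $|H_0\rho_0|<|\rho_0|$ for nonzero $\rho_0\in\ker\Psi_0$. This is equivalent to $\beta_0^2>0$. So the case $p=0$ of (20) is equivalent to
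$$\varepsilon_i>0\ \text{ for }i\ge1,\qquad \beta_0^2>0\ \text{ if }\varepsilon_0\le0.\tag{21}$$

Assume (21). For $\Psi_i\ne0$, split $\rho_i$ along $\ker\Psi_i$ and its orthogonal complement, and maximize over the former. This gives
$$\max_{\Psi_i\rho_i=\xi}q_i=\frac{|\Psi_i|^2|p|^2+2\operatorname{Re}(\overline{a_ip}\,\xi)-\varepsilon_i|\xi|^2}{\beta_i^2}.\tag{22}$$
Hence, for $p=1$ and $q_i\ge0$, the number $\xi=\Psi_i\rho_i$ ranges over the following set.

- If $\varepsilon_i>0$, it is the closed disc with center $a_i/\varepsilon_i$ and radius $R_i=\beta_i/\varepsilon_i$. This also holds when $\Psi_i=0$.
- If $\varepsilon_i=0$, it is the half-plane $\operatorname{Re}(\bar a_i\xi)\ge-|\Psi_i|^2/2$.
- If $\varepsilon_i<0$, it is the complement of the open disc with center $a_i/\varepsilon_i$ and radius $\beta_i/|\varepsilon_i|$.

In particular, $\mu+\sum_{i\ge1}\Psi_i\rho_i$ fills the disc with center $c$ and radius $R$. Therefore (20) is equivalent to (21) together with $D>R+\tau$, where $D$ is the signed distance from $-c$ to the set for $i=0$:
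$$D=\frac{|a_0+\varepsilon_0c|-\beta_0}{\varepsilon_0}\quad(\varepsilon_0\ne0),\qquad D=\frac{\operatorname{Re}(\bar a_0c)-|\Psi_0|^2/2}{|a_0|}\quad(\varepsilon_0=0).$$
Under (21), $\ell$ is a positive multiple of $a_0+\varepsilon_0^+c$. Comparing with the definition of $\phi$, we find
$$\phi\le D-R,\qquad\text{with equality if }\ell>0.\tag{23}$$

*Proof of (ii).* Put $p^\circ=\prod_i\varepsilon_i^+$ and $\rho_i^\circ=H_i^*\prod_{l\ne i}\varepsilon_l^+$. Since $|H_i|^2+\varepsilon_i^+\ge|H_i|$, the number $H_i\rho_i^\circ+p^\circ$ is real and at least $|\rho_i^\circ|$. So all $q_i\ge0$ on the segment from $(1,0)$ to $(p^\circ,\rho^\circ)$. By (21), this segment avoids the origin. Applying (20) along it proves the first assertion. The second follows from (23).

*Proof of (i).* If $\phi>\tau$, the definition of $\phi$ gives (21) and $\operatorname{Re}\ell>0$. By (23), $D>R+\tau$. For $i\ge1$, choose $R_i'>R_i$ whose sum $R'$ still satisfies $D>R'+\tau$, and put
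$$\bar q=\sum_{i\ge1}R_i'\varepsilon_iq_i.$$
For $i\ge1$ we have $n_i:=|p|^2-\varepsilon_iq_i\ge0$, and (22) gives $|\Psi_i\rho_i-a_ip/\varepsilon_i|^2\le R_i^2n_i$. If $\bar q\ge0$, then $\sum_{i\ge1}R_i'n_i\le R'|p|^2$. The Cauchy–Schwarz inequality then yields
$$\Big|\mu p+\sum_{i\ge1}\Psi_i\rho_i-cp\Big|\le R'|p|.$$
For $p=0$, the inequality $\bar q\ge0$ forces $\rho_i=0$ for all $i\ge1$. Thus (20) holds under just the two constraints $q_0\ge0$ and $\bar q\ge0$. For $N=1$, only the first is present.

We now use the complex S-procedure [18]. Let $Q,Q',Q''$ be Hermitian forms such that $Q'$ and $Q''$ are both positive at some point, and $Q\le0$ wherever $Q',Q''\ge0$. Then $Q+t'Q'+t''Q''\le0$ for some $t',t''\ge0$.

Our constraints are positive at $(p,\rho)=(1,0)$. By compactness, the result applies to
$$Q=|p|^2-\frac1{\tau^2}\Big|\mu p+\sum_i\Psi_i\rho_i\Big|^2+\delta\big(|p|^2+|\rho|^2\big)$$
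for small $\delta>0$. This gives (13) with $t_i\ge0$. A small increase makes all $t_i$ positive. ∎
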